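# On the Number of Standard Gates Needed to Simulate Firing Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass associated with every class $\mathcal C$ of sets of neurons a boolean function $F_{\mathcal C}$ that one correlation-sensitive gate can compute. He proved that threshold circuits, piecewise rational nets and nets with exponentiation need $\Omega(w/\log w)$, $\Omega(w^{1/2})$ and $\Omega(w^{1/4})$ gates for it, where $w$ is the size of a largest antichain in $\mathcal C$.

We extend this theorem from antichains to arbitrary subclasses. For natural classes of size polynomial in $w$, all three bounds then rise to the optimal value $w$, with no restriction on architecture or weights. For Maass's motion detection problem on $n$ neurons, the bound for piecewise rational nets rises from $\Omega(n^{1/2})$ to $\Omega(n^{2/3})$, and we show that this exponent is optimal.

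We also prove for *every* class $\mathcal C$ that threshold circuits of depth $d$ need $\Omega(w/(d\log\log w)^6)$ gates, while $w+1$ gates suffice in depth 2.

## 1 Introduction

Recordings from the visual cortex indicate that neurons carry information in the correlations of their firing times as well as in their firing rates (see for example [Kreiter, Singer, 1996]). A *complex gate*, introduced in [Maass, 2000], is a formal neuron that responds to both signals. The computational value of correlations can be measured by the number of standard gates needed to replace one complex gate.

The main separation result of [Maass, 2000], its Theorem 3.1, concerns the function $F_{\mathcal C}$ that reports whether some set in a class $\mathcal C$ is both active and correlated. Its lower bounds depend only on the *width* $w$ of $\mathcal C$. This is the size of a largest antichain, i.e. of a largest subclass in which no set contains another. The bounds are $w/\log(w+1)$ for threshold circuits, $\Omega(w^{1/2})$ for piecewise rational activation functions, and $\Omega(w^{1/4})$ for activation functions such as the logistic sigmoid. The proof adapts the VC-dimension argument that [Koiran, 1996] gave for the selection function $(i,y)\mapsto y_i$.

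Stronger bounds have since been published in two special situations. If $\mathcal C$ consists of singletons, then $F_{\mathcal C}$ is the complement of set disjointness, for which [Vardi et al., 2021] prove a linear lower bound against threshold circuits and piecewise linear nets. For logistic nets of depth 2, [Li et al., 2026] prove that selection among $w$ bits needs $\Omega(w/\log w)$ gates. For threshold circuits and for unrestricted logistic nets, that recent article still quotes Koiran's bounds.

We strengthen the theorem of Maass in two ways. First, we show that nested sets, which his proof discards, also force a net to be large. The resulting inequality contains his three bounds as a special case. For several classes it determines the required number of gates exactly, or up to a logarithmic factor. Second, for threshold circuits of constant depth we reduce the loss of $\log w$ to a power of $\log\log w$, for every class $\mathcal C$. For an arbitrary antichain and unrestricted depth we do not improve his bounds.

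Section 2 fixes the model and collects the counting results that we use. Section 3 treats nets of arbitrary architecture, and section 4 treats threshold circuits of small depth. Section 5 contains conclusions.

## 2 Definition of the Model

Let $\mathcal C$ be a nonempty class of nonempty subsets of $\{1,\ldots,n\}$. There is one input bit $x_i$ for the activity of each neuron $i$, and one input bit $y_S$ for the correlation of each $S\in\mathcal C$. Set

$$F_{\mathcal C}(x,y)=1\iff \sum_{S\in\mathcal C}y_S\prod_{i\in S}x_i\ \ge\ \tfrac12 .$$

The right side is a single complex threshold gate in the sense of [Maass, 2000].

A *standard net* is a feedforward net in which each gate applies an activation function to an affine function of the inputs and of the outputs of earlier gates. Weights and biases are arbitrary reals. The value of the output gate is rounded to 0 or 1. The activation functions come from a fixed finite list, on which constants may depend. We distinguish three types of nets and attach a function $B$ to each, with $c_0$ a sufficiently large constant.

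- *Threshold circuits* use the Heaviside function. Here $B(\ell)=0$.
- *Piecewise rational nets* use functions that are rational on each of finitely many intervals. Here $B(\ell)=c_0\ell^2$.
- *Nets with exponentiation* use functions computable by a bounded number of arithmetic operations, comparisons and exponentiations. Here $B(\ell)=c_0\ell^4$.

All logarithms and entropies are to base 2.

Consider a standard net with $\ell$ gates. For $c\in\mathbf R^\ell$, let $G(c)$ be its rounded output when the inputs are disconnected and $c_j$ is added to the bias of gate $j$. On input $v=(x,y)$ the net outputs $G(Wv)$, where $W$ is the matrix of weights from inputs to gates. The next lemma collects known estimates.

**Lemma 2.1** *Let $a_1,\ldots,a_m\in\mathbf R^\ell$. As $c$ ranges over $\mathbf R^\ell$, the pattern $\langle G(a_i+c)\rangle_{i\le m}$ takes at most $(m+1)^\ell\,2^{B(\ell)}$ values.*

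**Proof:** In a threshold circuit, fix the outputs of the gates before gate $j$ at all $m$ points. Gate $j$ then compares $c_j$ with $m$ fixed numbers, which has at most $m+1$ outcomes.

For piecewise rational nets we use Warren's theorem in the form given in [Goldberg, Jerrum, 1995]: $s\ge\ell$ polynomials of degree at most $D$ in $\ell$ variables have at most $(8eDs/\ell)^\ell$ sign vectors in $\{-,0,+\}^s$. For each point $a_i$ there are $2^{O(\ell)}$ ways to guess the interval that contains the argument of each gate. Under each guess, all arguments and outputs are quotients of polynomials in $c$ of degree $2^{O(\ell)}$. Comparing them with the breakpoints and the rounding threshold reveals, gate by gate, the correct guess and the output. Thus the signs of $m2^{O(\ell)}$ polynomials of degree $2^{O(\ell)}$ determine the pattern.

For nets with exponentiation we use the bound of [Karpinski, Macintyre, 1997] in the form of [Anthony, Bartlett, 1999, Theorem 8.14]. Suppose that a program with $p$ real parameters and boolean output makes at most $t$ arithmetic operations, comparisons and exponentiations, of which at most $q$ are exponentiations ($q\ge1$). Then it produces at most $m^p\,2^{O(p^2q^2+pq(t+\log p))}$ patterns on $m\ge p$ inputs. We treat the fixed weights as part of the input and take $p=\ell$, $q=O(\ell)$, $t=O(\ell^2)$. The case $m<\ell$ is trivial. ∎

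## 3 The Cost of Simulating a Complex Threshold Gate

The following theorem applies to any subclass of $\mathcal C$. Its case $h=0$ is the lower bound of [Maass, 2000, Theorem 3.1].

**Theorem 3.1** *Let $\mathcal D\subseteq\mathcal C$ be a nonempty subclass in which every set properly contains at most $h$ sets of $\mathcal D$. If a standard net with $\ell$ gates computes $F_{\mathcal C}$, then*

$$|\mathcal D|\ \le\ \ell\,\bigl(h+\log(|\mathcal D|+1)\bigr)+B(\ell). \tag{3.1}$$

*In particular, $F_{\mathcal C}$ requires*

- *at least $|\mathcal D|/(h+\log(|\mathcal D|+1))$ gates in a threshold circuit,*
- *$\Omega(\min\{|\mathcal D|/(h+1),\ |\mathcal D|^{1/2}\})$ gates in a piecewise rational net,*
- *$\Omega(\min\{|\mathcal D|/(h+1),\ |\mathcal D|^{1/4}\})$ gates in a net with exponentiation.*

Like Koiran and Maass, we regard inputs as changes of the biases. With nested sets, a small correlated set hides all its supersets, so no choice of $x$ reveals their bits. We therefore use tests with *negative* entries, which cancel the small sets. There are exponentially many such tests, but their number enters Lemma 2.1 only to the power $\ell$. This feature of counting bounds was exploited for real-valued inputs in [Sontag, 1997] and [Maass, 1997].

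**Proof:** Let $\mathcal V$ be a set of boolean inputs and $\mathcal T$ a finite set of integer vectors. Say that $\mathcal T$ *separates* $\mathcal V$ if for all distinct $v,v'\in\mathcal V$ there is a $t\in\mathcal T$ such that $v+t$ and $v'+t$ are both boolean and $F_{\mathcal C}(v+t)\neq F_{\mathcal C}(v'+t)$. In that case the patterns $\langle G(Wt+Wv)\rangle_{t\in\mathcal T}$ are distinct for distinct $v\in\mathcal V$. Lemma 2.1 then gives

$$\log|\mathcal V|\ \le\ \ell\log(|\mathcal T|+1)+B(\ell). \tag{3.2}$$

Write $1_A$ for the characteristic vector of $A$. Let $\mathcal V$ consist of the inputs $(0,1_{\mathcal A})$ with $\mathcal A\subseteq\mathcal D$. Let $\mathcal T$ consist of the vectors $(1_S,-1_{\mathcal B})$, where $S\in\mathcal D$ and $\mathcal B\subseteq\mathcal D$ is a class of proper subsets of $S$. Then $|\mathcal V|=2^{|\mathcal D|}$ and $|\mathcal T|\le 2^h|\mathcal D|$.

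Given $\mathcal A\neq\mathcal A'$, choose an inclusion-minimal set $S$ in their symmetric difference, say $S\in\mathcal A$. By minimality, $\mathcal A$ and $\mathcal A'$ contain the same proper subsets of $S$. Let $\mathcal B$ be the class of these subsets. Adding $(1_S,-1_{\mathcal B})$ to the two inputs yields the boolean vectors

$$(1_S,1_{\mathcal A\setminus\mathcal B})\qquad\text{and}\qquad(1_S,1_{\mathcal A'\setminus\mathcal B}).$$

On the first, $F_{\mathcal C}=1$ because $S\in\mathcal A\setminus\mathcal B$. On the second, $F_{\mathcal C}=0$ because $\mathcal A'\setminus\mathcal B$ contains no subset of $S$. So $\mathcal T$ separates $\mathcal V$, and (3.2) implies (3.1).

The bound for threshold circuits is (3.1) with $B=0$. The other two follow because one of $\ell h$, $\ell\log(|\mathcal D|+1)$ and $B(\ell)$ is at least $|\mathcal D|/3$. ∎

We show next that the width is an upper bound on the number of gates, and that the preceding argument can reach it.

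**Theorem 3.2** *For every class $\mathcal C$ of width $w$, the function $F_{\mathcal C}$ can be computed by $w$ threshold gates, by $w$ logistic gates, and by $w+1$ threshold gates in depth 2.*

*Conversely, a standard net of any of the three types needs at least $w$ gates in each of the following cases.*

*(a) $\mathcal C$ consists of $w$ chains on pairwise disjoint sets of neurons, each chain has $M$ sets, and $M>w\log(wM+1)+B(w)$.*

*(b) $\mathcal C$ consists of $w$ pairwise disjoint sets of size $M$, and $\log M>w\log(w+1)+B(w)$.*

In case (a) one can take $M=O(w^4)$ and $n=wM$, so the number of inputs is polynomial in $w$. Case (b) needs exponentially many inputs, but it shows that a complex gate with only $w$ product terms can cost exactly $w$ logistic gates.

**Proof:** By [Dilworth, 1950], a finite partial order of width $w$ is a union of $w$ chains. Consider one chain $S_1\subsetneq\cdots\subsetneq S_m$. For $i\in S_m$ let $p(i)$ be the least $k$ with $i\in S_k$. For $\Lambda>n+m$, the inequality

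$$\sum_k \Lambda^{-2k}y_{S_k}\ >\ \sum_{i\in S_m}\Lambda^{1-2p(i)}(1-x_i)$$

holds exactly when there is a $k$ with $y_{S_k}=1$ that is smaller than $p(i)$ for every $i\in S_m$ with $x_i=0$. This says that some set of the chain is active and correlated. So one threshold gate handles one chain.

A further OR-gate gives depth 2. Alternatively, each chain gate feeds the next with a large positive weight, which gives $w$ gates. We may adjust the biases so that no gate ever has argument 0. After all weights and biases are multiplied by a large constant, logistic gates give the same rounded output.

Now suppose that $\ell\le w-1$ gates suffice. In case (a), inequality (3.1) with $\mathcal D=\mathcal C$ and $h=M-1$ gives $M\le w\log(wM+1)+B(w)$, a contradiction.

In case (b), set all $y_S=1$. For $k\in\{1,\ldots,M\}^w$, let $v_k$ be the input in which exactly the first $k_s$ neurons of the $s$-th set are silent, for every $s$. Let $t_{s,r}$ be the vector that adds 1 to the first $r$ neurons of the $s$-th set. If $k_s<k'_s$, then adding $t_{s,k_s}$ turns $v_k$ into an accepted boolean input and $v_{k'}$ into a rejected one. Thus $wM$ vectors separate $M^w$ inputs. Now (3.2) gives $\log M\le w\log(w+1)+B(w)$, a contradiction. ∎

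**Application.** The first application in [Maass, 2000] is the detection of a single moving object that crosses many receptive fields. The $n$ neurons form a grid with $r$ rows, and $\mathcal C$ consists of the vertical segments of length at least $k$, where $k\le r/2$. Segments with the same top neuron form a chain, so $w\le n$. Antichains therefore cannot give more than the bounds $\Omega(n/\log n)$, $\Omega(n^{1/2})$ and $\Omega(n^{1/4})$.

Assume $r\ge\sqrt n$. For $1\le s\le r/4$, let $\mathcal D$ consist of the segments of lengths $k,\ldots,k+s-1$. Then $|\mathcal D|\ge ns/4$, and we can take $h=s^2-1$. Choosing $s$ of order $\sqrt{\log n}$, $n^{1/3}$ and $\min\{r,n^{3/5}\}$ respectively, Theorem 3.1 yields the lower bounds

- $\Omega(n/\sqrt{\log n})$ for threshold circuits,
- $\Omega(n^{2/3})$ for piecewise rational nets,
- $\Omega(n^{3/8})$ for nets with exponentiation, and $\Omega(n^{2/5})$ if $r\ge n^{3/5}$.

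For threshold circuits, [Vardi et al., 2021] applied to disjoint segments gives $\Omega(n/k)$. So the first bound is new only when $k$ grows faster than $\sqrt{\log n}$.

The exponent $2/3$ cannot be increased. Our construction packs many bits into one number and extracts digits afterwards. This device is known from the upper bounds for selection in [Koiran, 1996] and for the inner product in [Li et al., 2026].

**Theorem 3.3** *If $k>\lceil n^{1/3}\rceil$, the function $F_{\mathcal C}$ of this application can be computed by $O(n^{2/3}\log n)$ gates with the Heaviside function and $z\mapsto z^2$ as activation functions.*

**Proof:** Affine combinations of available values cost no gates. A comparison costs one gate, and a product costs two, since $4uv=(u+v)^2-(u-v)^2$. Hence a choice between two values according to a computed bit costs $O(1)$ gates.

Number the neurons column by column, so that segments become intervals. Put $y_S=0$ for intervals $S\notin\mathcal C$. Let $s=\lceil n^{1/3}\rceil$. Cut the positions into $\nu=O(n/s)$ blocks of length $s$, padded with silent neurons so that the first and the last block are entirely silent. Call a block *full* if all its neurons are active. Let $b$ be the least power of 2 above $2\nu s^2$, and let $\Lambda$ be sufficiently large in terms of $n$.

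For $i<j$, the *cell* $(i,j)$ consists of the intervals that begin in block $i$ and end in block $j$. Since $k>s$, every member of $\mathcal C$ lies in a cell. Within a cell, let $y_{pq}$ be the bit of the interval that contains $p$ positions of block $i$ and $q$ positions of block $j$. Let block $i$ end with exactly $\alpha_i$ consecutive active neurons, and let block $j$ begin with exactly $\gamma_j$. Define

$$Y_{ij}=\sum_{p,q=1}^s y_{pq}\,b^{\,p-1+s(q-1)},\qquad P_i=\sum_{p=1}^{\alpha_i}b^{\,s-p},\qquad Q_j=\sum_{q=1}^{\gamma_j}b^{\,s(s-q)} .$$

As a polynomial in $b$, the product $Y_{ij}P_iQ_j$ has degree below $2s^2$ and coefficients at most $s^2$. Its coefficient of $b^{s^2-1}$ is $\sum_{p\le\alpha_i,\,q\le\gamma_j}y_{pq}$.

*Computing $P_i$ and $Q_j$.* Let $x_{(p)}$ be the $p$-th bit from the end of block $i$, and put $X=\sum_{p\le s}b^{-p}(1-x_{(p)})+b^{-s-1}$. For integers $u\ge0$ we have $\alpha_i\ge u$ if and only if $X<b^{-u}$. A binary search that stores $b^{-u}$ therefore computes $b^{-\alpha_i}$ with $O(\log s)$ gates. The number $P_i$ is an affine function of $b^{-\alpha_i}$. The numbers $Q_j$ are obtained symmetrically.

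*Locating the relevant cells.* Group the cells into fewer than $2\nu$ *stacks* according to $i+j$. A stack has the form $(i-t,j+t)$, $t=0,1,\ldots$, with $j-i\in\{1,2\}$. If $j-i=2$ and the middle block is not full, then no interval of the stack is active, and we multiply its contributions below by 0.

Otherwise let $t^*$ be the least $t$ for which block $i-t$ or block $j+t$ is not full. All intervals in cells with $t<t^*$ are active, and none is active in cells with $t>t^*$. In the cell with $t=t^*$, the active intervals are those with $p\le\alpha_{i-t^*}$ and $q\le\gamma_{j+t^*}$.

Scan the blocks from the left. Set $(L_i,\tilde P_i)=(\Lambda L_{i-1},\tilde P_{i-1})$ if block $i$ is full, and $(L_i,\tilde P_i)=(1,P_i)$ otherwise. Define $(R_j,\tilde Q_j)$ by the symmetric scan from the right. Then $\Lambda^{t^*}=\min\{L_i,R_j\}$. Furthermore $P_{i-t^*}$ equals $\tilde P_i$ if $L_i\le R_j$, and equals the fixed value for a full block otherwise. The symmetric rule gives $Q_{j+t^*}$. All this costs $O(\nu)$ gates.

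*Reading the answer.* For each stack compute

$$Z=\Lambda^{t^*}\cdot\sum_t\Lambda^{-t}\,Y_{i-t,\,j+t},$$

where the sum is a linear function of the inputs. We have $Z\ge\Lambda$ exactly when a cell with $t<t^*$ contains a correlated interval. In that case $F_{\mathcal C}=1$.

If this happens in no stack, then the sum of $Z\,P_{i-t^*}Q_{j+t^*}$ over all stacks lies in $[J,J+1)$, where

$$J=\sum_{\text{stacks}} Y_{i-t^*,\,j+t^*}\,P_{i-t^*}\,Q_{j+t^*}<b^{2s^2}.$$

No carries occur in base $b$. So $F_{\mathcal C}=1$ exactly when the digit of $b^{s^2-1}$ in $J$ is nonzero. The $2s^2\log b$ binary digits of $J$ can be extracted from the top with one threshold gate each. The output gate takes the OR of the relevant binary digits and of the tests $Z\ge\Lambda$. Altogether we have used $O(\nu\log s+s^2\log b)=O(n^{2/3}\log n)$ gates. ∎

## 4 Threshold Circuits with Few Layers

The gains in section 3 came from the structure of particular classes. We now improve the bound $w/\log(w+1)$ for all classes, at the price of a restriction on the depth. The *level* of a gate is the largest number of gates on a path that ends in it. The *depth* is the largest level.

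**Theorem 4.1** *Let $\mathcal C$ have width $w\ge4$, and put $K=d\lceil2\log\log w\rceil+1$. Every threshold circuit of depth $d$ that computes $F_{\mathcal C}$, with arbitrary real weights, has more than*

$$\frac{w}{(4K)^6}\ =\ \Omega\!\left(\frac{w}{(d\log\log w)^6}\right)$$

*gates.*

This is asymptotically larger than $w/\log w$ whenever $d\le(\log w)^{1/6-\varepsilon}$ for a fixed $\varepsilon>0$. For constant $d\ge2$ it is optimal up to a power of $\log\log w$, by Theorem 3.2.

We split the correlation inputs of an antichain into $K$ groups. The first $K-1$ groups push the gates away from their thresholds, level by level, until the last group cannot affect the output. Removing levels by fixing inputs is familiar from [Impagliazzo et al., 1997]. Here each later group is confined to a set on which the weighted sums vary little, and entropy measures the cost of this confinement.

Put $N=w$, fix an antichain $S_1,\ldots,S_N$, and set all other correlation inputs to 0. The remaining ones form a vector $y\in\{0,1\}^N$, and for $x=1_{S_i}$ the circuit outputs $y_i$. Since every gate has boolean inputs, we may take the weights to be integers. Let $f_j(y)$ be the linear form in $y$ that enters gate $j$. Assume, for a contradiction, that the circuit has $\ell\le N/(4K)^6$ gates. Put $\beta=N/(2K^2)$.

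A *probe* is a pair $(f,g)$ of an integer linear form and a number $g\in\{1,2,4,\ldots\}$. Let $L\subseteq\{1,\ldots,N\}$, let $1\le q\le K$, and let $P$ be a list of at most $N$ probes. The probability space $\Omega(L,q,P)$ has the following independent, uniformly distributed coordinates:

- for each $i\in L$, a pair consisting of a colour in $\{1,\ldots,q\}$ and a bit;
- for each probe $(f,g)$ in $P$, a noise value $U\in\{0,\ldots,g-1\}$.

Let $D$ be the set of indices of colour 1. Let $z\in\{0,1\}^N$ carry the sampled bits on $D$ and zeros elsewhere. The *reading* of a probe is $f(z)+U$. Let $V$ consist of the colouring and all readings, and define

$$\Phi(L,q,P)=H(z\mid V).$$

For $q\ge2$, the set $D$ has the same distribution as the set of indices of colour $q$. Conditioning on the latter set, which is determined by $V$, gives

$$\mathbf E\ \Phi(L\setminus D,\,q-1,\,P)=\Phi(L,q,P). \tag{4.1}$$

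The first lemma moves a random point into a given event by a shift that reveals little about the point. Comparing entropies through such a coupling is in the spirit of [Polyanskiy, Wu, 2016]. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 4.2** *Let $E\subseteq\Omega(L,q,P)$ have probability at least $2^{-t}$, and let $0<\tau<1$. There are jointly distributed random variables $\omega,\omega',\Delta$, with $\omega$ uniform in $\Omega(L,q,P)$ and $\omega'\in E$, such that:*

- *$\Delta$ and the colouring of $\omega$ determine the colouring of $\omega'$;*
- *for each probe, $\Delta$ determines the difference between its readings at $\omega$ and $\omega'$;*
- *$I(\omega;\Delta)\le t/\tau+6K\tau N$.*

**Proof:** Let $T$ be the Markov kernel that resamples each coordinate independently with probability $\tau$. The reverse hypercontractive inequality [Mossel et al., 2013, Corollary 1.11], with exponents $0$ and $\tau$, states that

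$$\mathbf E\log T\varphi\ \ge\ \tfrac1\tau\log\mathbf E\,\varphi^\tau$$

for every positive function $\varphi$ on a finite product probability space. Letting $\varphi$ tend to $1_E$ gives $\mathbf E\log T(\omega,E)\ge-t/\tau$.

Given $\omega$, choose $\omega'\in E$ with probability $T(\omega,\omega')/T(\omega,E)$. For each coordinate, $\Delta$ records:

- the symbol $*$, if the coordinate is unchanged;
- the old and the new value, if it is a changed pair of colour and bit;
- the difference of the two values, if it is a changed noise value.

Then $\Delta$ determines $z(\omega')-z(\omega)$, and the first two claims follow.

Give these three kinds of entries the weights $1$, $\tau/(2q)$ and $\tau/g$. Let $\pi(\Delta)$ be the product of the weights of the entries of $\Delta$. Then $T(\omega,\omega')\le\pi(\Delta)$. In each coordinate the weights of all possible entries sum to at most $1+2K\tau$, and there are at most $2N$ coordinates. Hence the total mass $Z$ of $\pi$ satisfies $\log Z\le6K\tau N$.

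Given $\omega$, the variables $\Delta$ and $\omega'$ determine each other. Mutual information is at most the expected divergence of the conditional distribution from any fixed distribution, here $\pi/Z$. Therefore

$$I(\omega;\Delta)\ \le\ \mathbf E\log\frac{\Pr[\Delta\mid\omega]}{\pi(\Delta)/Z}\ \le\ \log Z-\mathbf E\log T(\omega,E)\ \le\ 6K\tau N+t/\tau .$$

∎

The second lemma shows that one group of inputs can control all but a few gates of a given set. Its backward labelling is related to order shattering [Anstee et al., 2002] and to the separating trees of [Mendelson, Vershynin, 2003].

**Lemma 4.3** *Let $q\ge2$, and let $A$ be a set of $a$ gates with $|P|+a\le N$. There are a set $D\subseteq L$, a nonempty set $X\subseteq\{0,1\}^N$ of vectors supported in $D$, a set $R\subseteq A$, and probes $(f_j,g_j)$ for $j\in A$ that extend $P$ to a list $P'$, such that:*

*(i) $\Phi(L\setminus D,q-1,P')\ge\Phi(L,q,P)-2\beta$.*

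*(ii) For every probe $(f,g)$ in $P$, the values of $f$ on $X$ differ by at most $g-1$.*

*(iii) For all reals $\theta_j$ there is a $z\in X$ with $|f_j(z)-\theta_j|>Kg_j$ for every $j\in A\setminus R$ that has $g_j>1$.*

*(iv) $|R|\le32K^3a\sqrt{a/N}$.*

**Proof:** If $a=0$, choose $D$ by (4.1) and take $X=\{0\}$. Otherwise write $A=\{1,\ldots,a\}$ and put $C=\beta/a$. Since $a\le\ell$, we have $C\ge2048K^4$. Throughout this proof $V$ consists of the colouring and the readings of the old list $P$. The new readings are called $Y_1,\ldots,Y_a$.

*Choice of the probes.* Suppose that $g_1,\ldots,g_{j-1}$ have been chosen. For fresh noise $U$ uniform in $\{0,\ldots,g-1\}$, put

$$e(g)=I(z;\,f_j(z)+U\mid V,Y_{<j})=H(f_j(z)+U\mid V,Y_{<j})-\log g .$$

Since $f_j(z)$ is bounded, $e(g)\to0$ as $g\to\infty$. Noise of range $2g$ is noise of range $g$ plus $g$ times an independent bit, and adding an independent variable does not decrease entropy. Hence $e(2g)\ge e(g)-1$.

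Let $g_j$ be the least power of 2 with $e(g_j)\le C$. Then

$$H(Y_j\mid V,Y_{<j})\ \ge\ \log g_j+C-1\qquad\text{whenever } g_j>1 . \tag{4.2}$$

By the chain rule, $\Phi(L,q,P')\ge\Phi(L,q,P)-\beta$.

We now work in $\Omega(L,q,P')$. Let $E_0$ be the event that $\Phi(L\setminus D,q-1,P')\ge\Phi(L,q,P')-\beta$. It depends only on the colouring. The random variable on the left lies in $[0,N]$ and has mean $\Phi(L,q,P')$ by (4.1). So $\Pr[E_0]\ge\beta/N=1/(2K^2)$.

*Choice of $D$, $X$ and $R$.* Define labels $\lambda_a,\ldots,\lambda_1\in\{0,1\}$ on the sample points, in this order. Consider all points that agree with $\omega$ in $(V,Y_{<j},\lambda_{>j})$. Set $\lambda_j(\omega)=0$ if their values of $Y_j$ fit into $4Kg_j$ consecutive integers, and $\lambda_j(\omega)=1$ otherwise. Thus $\lambda_j$ is a function of $(V,Y_{<j},\lambda_{>j})$.

For some $\lambda^*\in\{0,1\}^a$, the event $E=E_0\cap\{\lambda=\lambda^*\}$ has probability at least $2^{-a}/(2K^2)\ge2^{-2Ka}$. Fix a value $v$ that $V$ takes on $E$, and let $D$ be its set of indices of colour 1. Put

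$$X=\{z(\omega):\omega\in E,\ V(\omega)=v\},\qquad R=\{j:\lambda_j^*=0,\ g_j>1\}.$$

Claim (i) holds because $E\subseteq E_0$. Claim (ii) holds because $v$ fixes the old readings.

*Proof of (iii).* Start with any point of $E$ at which $V=v$. Go through the indices $j$ with $\lambda^*_j=1$ in increasing order. By the definition of $\lambda_j$, we can replace the current point by one with the same $(V,Y_{<j},\lambda_{>j})$ and with $|Y_j-\theta_j|\ge2Kg_j$.

By downward induction, the new point also has the same labels $\lambda_j,\lambda_{j-1},\ldots,\lambda_1$. So it lies in $E$. Later replacements leave $Y_j$ unchanged. Since $|Y_j-f_j(z)|<g_j$, the vector $z$ of the final point satisfies (iii).

*Proof of (iv).* Apply Lemma 4.2 to $E$ with $t=2Ka$ and $\tau=\sqrt{a/N}$. This gives $I(\omega;\Delta)\le8K\sqrt{aN}$. In the entropies below, $V$ and the $Y_j$ are evaluated at the uniform point $\omega$.

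Let $j\in R$. The triple $(V,Y_{<j},\Delta)$ determines $V(\omega')$ and $Y_{<j}(\omega')$. Since $\omega'$ has the labels $\lambda^*$ and $\lambda^*_j=0$, this leaves at most $4Kg_j$ possible values for $Y_j(\omega')$, and hence for $Y_j$. Together with (4.2) we get

$$I(Y_j;\Delta\mid V,Y_{<j})\ \ge\ C-1-\log(4K)\ \ge\ C/2 .$$

By the chain rule, the sum of the left sides over $j\in R$ is at most $I(\omega;\Delta)$. Therefore $|R|\le16K\sqrt{aN}/C=32K^3a\sqrt{a/N}$. ∎

**Proof of Theorem 4.1:** Start with $L=\{1,\ldots,N\}$, $q=K$ and the empty list of probes. Then $\Phi=N/K$. We apply Lemma 4.3 in $K-1$ stages, each time passing from $(L,q,P)$ to $(L\setminus D,q-1,P')$. At most $K\ell\le N$ probes are created.

We devote $J=\lceil2\log\log N\rceil$ consecutive stages to each level, from the lowest to the highest. In the first of them, $A$ is the set of all gates of the level. In each later one, $A$ is the set $R$ of the preceding stage. We call the gates in $A\setminus R$ *settled* at that stage.

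The quantity $\rho=1024K^6|A|/N$ is at most $1/4$ at the start of a level. By (iv), a stage replaces it by at most $\rho^{3/2}$. Since $(3/2)^J\ge\log N$, after $J$ stages we have $\rho\le1/N$, and no gate is left. Thus every gate is settled at some stage.

Let $X_k$ be the set $X$ of stage $k$. After the last stage, (i) gives $\Phi\ge N/K-2\beta(K-1)>0$. Hence two distinct vectors $u,u'$, supported in the final set $L$, are consistent with the same readings of all probes. Put $X_K=\{u,u'\}$. Then (ii) holds for $X_K$ and all probes.

Choose $i$ with $u_i\ne u'_i$, and fix $x=1_{S_i}$. Consider the inputs $y=z^1+\cdots+z^K$ with $z^k\in X_k$. They are boolean, because the supports belonging to different $k$ are disjoint. On such an input the circuit outputs $z^K_i$.

We fix $z^1,\ldots,z^{K-1}$ in turn, so that after step $k$ the outputs of all gates settled up to stage $k$ are independent of $z^{k+1},\ldots,z^K$. Let gate $j$ be settled at stage $k$. Its predecessors have lower levels, so their outputs are already fixed. Thus there is a fixed real $b_j$ such that gate $j$ outputs 1 exactly when

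$$f_j(z^k)+\sum_{k'>k}f_j(z^{k'})\ \ge\ b_j .$$

The probe $(f_j,g_j)$ created at stage $k$ belongs to the list of every later stage. By (ii), the sum over $k'>k$ therefore stays in a fixed interval $[s_j,\ s_j+K(g_j-1)]$.

Choose $z^k$ by (iii) with $\theta_j=b_j-s_j$. If $g_j>1$, the later vectors cannot move gate $j$ across its threshold. If $g_j=1$, they cannot change its argument at all. This completes step $k$.

After step $K-1$ the output gate has the same value for $z^K=u$ and for $z^K=u'$. This contradicts $u_i\neq u'_i$. ∎

**Remark 4.4** The proof uses only that for every $i$ some setting of the other inputs makes the circuit output $y_i$. So the same bound holds for selection among $w$ bits. For small depth this improves the threshold circuit bound of [Koiran, 1996].

## 5 Conclusions

One threshold gate or logistic gate per chain always suffices to compute $F_{\mathcal C}$. We have shown that for long disjoint chains not even one of these gates can be saved, whichever of the three types of net is used. For the motion detection problem with long segments, piecewise rational nets need $n^{2/3}$ gates up to a logarithmic factor. For threshold circuits of constant depth at least 2, the width determines the size for every class, up to a power of $\log\log w$.

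Two questions are not answered here. We do not know whether an almost linear bound like that of Theorem 4.1 holds without a restriction on the depth. We also do not know whether logistic nets need $\Omega(w^{1/2})$ gates for every class of width $w$.

## References

[Anstee et al., 2002] R. P. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics*, vol. 18, 59–73, 2002.

[Anthony, Bartlett, 1999] M. Anthony, P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[Dilworth, 1950] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, vol. 51, 161–166, 1950.

[Goldberg, Jerrum, 1995] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, vol. 18, 131–148, 1995.

[Impagliazzo et al., 1997] R. Impagliazzo, R. Paturi, M. E. Saks. Size-depth tradeoffs for threshold circuits. *SIAM J. Computing*, vol. 26, 693–707, 1997.

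[Karpinski, Macintyre, 1997] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, vol. 54, 169–176, 1997.

[Koiran, 1996] P. Koiran. VC dimension in circuit complexity. *Proc. of the 11th IEEE Conference on Computational Complexity*, 81–85, 1996.

[Kreiter, Singer, 1996] A. K. Kreiter, W. Singer. Stimulus-dependent synchronization of neuronal responses in the visual cortex of the awake macaque monkey. *The Journal of Neuroscience*, vol. 16, 2381–2396, 1996.

[Li et al., 2026] J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[Maass, 1997] W. Maass. Networks of spiking neurons: the third generation of neural network models. *Neural Networks*, vol. 10, 1659–1671, 1997.

[Maass, 2000] W. Maass. A simple model for neural computation with firing rates and firing correlations. *Electronic Colloquium on Computational Complexity*, Report No. 30, 2000.

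[Mendelson, Vershynin, 2003] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, vol. 152, 37–55, 2003.

[Mossel et al., 2013] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, vol. 23, 1062–1097, 2013. arXiv:1108.1210.

[Polyanskiy, Wu, 2016] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. on Information Theory*, vol. 62, 3992–4002, 2016.

[Sontag, 1997] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, vol. 9, 337–348, 1997.

[Vardi et al., 2021] G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. *Proc. of the 34th Conference on Learning Theory*, 2021. arXiv:2102.00314.
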